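# Margin-Independent and Order-Optimal Input Bounds for a Class of Uncertain MIMO Systems under Tight or Conflicting Time-Varying Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much input is needed to enforce coupled time-varying output constraints when their feasibility margin shrinks to zero or is lost. The plants are uncertain strict-feedback systems of relative degree $r\ge2$. Their first two state blocks are position and velocity, and a growth bound is imposed on the remaining blocks. The constraint data have bounded first and second time derivatives. First, for bounded connected feasible sets satisfying the constant positive linear dependence (CPLD) condition, a static, closed-form, model-free law enforces the constraints with an input of order $\epsilon^{-(r-2)/2}$. Here $\epsilon$ is a known lower bound on the margin, or a prescribed tolerance. For $r=2$, one actuator size therefore suffices however tight the constraints become. Next, CPLD is shown to be necessary if such a bound is to hold from every feasible rest position and for all nearby feasible data. The exponent is optimal for every $r$. Finally, for possibly infeasible polytopic constraints with fixed normals and matched uncertainty, the violation is kept below a constant multiple of the least possible violation plus $\epsilon$, with an input of the optimal order $\epsilon^{-(r-1)/2}$. A purely additive gap can require the square of this input.

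## I. Introduction

Funnel control [3] and prescribed performance control [4] keep the outputs of a poorly known nonlinear system between time-varying bounds, without identification or online optimization. In their classical form, each output has its own funnel, whose centerline is a smooth feasible trajectory. A narrow funnel then calls for high gain, but not necessarily for a large input, and its width may even tend to zero [5], [6].

Mehdifar, Lindemann, Bechlioulis and Dimarogonas [1] extended this approach to coupled constraints, which may outnumber the inputs. They merge all constraints into one scalar function and enforce a lower bound on it. Satisfaction of the constraints is guaranteed under a uniform positive feasibility margin [1, Assumption 6], and the signal bounds in the proof depend on that margin. For infeasible constraints they obtain a least violating solution with an additive gap. The sequel [2] treats hard and soft constraints, with a positive margin for each family.

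With coupled constraints there is no smooth centerline to follow: the point of largest margin generally has corners as a function of time. It is therefore unclear whether actuators of any fixed size can cope as the margin closes.

For control barrier functions, the same difficulty appears as the compatibility of several barrier conditions under an input bound. Guarantees are available for second-order systems with static linear constraints [7] or a pair of time-varying bounds [8]. Compatibility can also be certified on a given set [9] or monitored online [10]. The model-free barrier design in [11] concerns a single funnel whose width is bounded away from zero.

In this paper we consolidate the constraints at the level of velocities. Each constraint is replaced by a square-root braking condition, and we show that *feasibility of the constraints prevents these conditions from conflicting*. This yields a closed-form law whose input, for mechanical systems, is bounded independently of the margin (Theorem 1). For bounded connected feasible sets, CPLD is the exact condition for such a bound, in the robust sense of Theorem 2. When CPLD fails, even knowledge of the plant and of the future does not help.

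For polytopes with fixed normals and plants with matched uncertainty, we also treat infeasibility (Theorem 3) and prove lower bounds (Theorem 4). With $v(t)$ the least possible violation at time $t$, the peak input has the following orders as $\epsilon\to0$.

| Constraints | Allowed violation | Sufficient for every polytope | Necessary for two funnels on one output |
|---|---|---|---|
| always feasible | $\epsilon$ | $\epsilon^{-(r-2)/2}$ | $\epsilon^{-(r-2)/2}$ |
| possibly infeasible | $\kappa v(t)+\epsilon$, $\kappa$ large enough | $\epsilon^{-(r-1)/2}$ | $\epsilon^{-(r-1)/2}$ |
| possibly infeasible | $v(t)+\epsilon$ | not studied here | $\epsilon^{-(r-1)}$ |

Several ingredients come from earlier work. Square-root braking curves are standard in second-order sliding modes [12] and collision avoidance [13]. The barrier gains and the recursion follow [1], [3], [4]. The inequality behind our compatibility result is Glaeser's [14], which Krylov [15] applied to the facets of a polyhedron to construct barycentric coordinates with Lipschitz square roots. For a scalar output, the offline existence of a feasible curve with bounded acceleration is an instance of Ilmanen's lemma [16]. CPLD is due to Qi and Wei [17], and the local part of Lemma 1 is the usual constant-rank argument, as in [18]. Lipschitz-type behavior of moving sets under related conditions is established in [19], [20].

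**Notations:** $\mathcal I_i^j=\{i,\dots,j\}$, $a^+=\max\{a,0\}$, and $\|\cdot\|$ is the Euclidean or induced norm. The vector of ones is $\mathbf 1$, and $\mathbf 1_I$ is the indicator vector of an index set $I$. The symbol $\nabla$ denotes the gradient with respect to position. Derivatives of absolutely continuous functions are understood almost everywhere. The constant $C$ may change from line to line.

## II. Problem Formulation

Consider the system

$$\dot x_1=x_2,\qquad \dot x_i=f_i(t,\bar x_i)+G_i(t,\bar x_i)x_{i+1},\quad i\in\mathcal I_2^r, \tag{1}$$

where $r\ge2$, $x_i\in\mathbb R^n$, $\bar x_i=(x_1,\dots,x_i)$ and $x_{r+1}=u$. The state $x=\bar x_r$ is measured. The unknown maps $f_i,G_i$ are piecewise continuous in $t$ and locally Lipschitz in the state, locally uniformly in $t$.

**Assumption 1.** For some unknown continuous $\bar f$, we have $\|f_i(t,\bar x_i)\|\le\bar f(\bar x_2)(1+\|\bar x_i\|)$ and $\|G_i(t,\bar x_i)\|\le\bar f(\bar x_2)$.

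**Assumption 2.** For some unknown $\underline\lambda>0$, we have $\xi^\top G_i(t,\bar x_i)\xi\ge\underline\lambda\|\xi\|^2$ for all $t,\bar x_i,\xi$.

For $r=2$, Assumption 1 permits arbitrary growth in the state.

The constraints are

$$\psi_i(t,x_1):=h_i(\theta(t),x_1)-\rho_i(t)>0,\qquad i\in\mathcal I_1^m, \tag{2}$$

where $h$ is of class $C^2$. A funnel is written as two such inequalities. Put $w=(\theta,\rho)$ and $\Psi_i(w,\xi)=h_i(\theta,\xi)-\rho_i$. The closed feasible set and the *feasibility margin* are

$$\Omega(w)=\{\xi:\Psi_i(w,\xi)\ge0\ \ \forall i\},\qquad \bar\alpha^*(w)=\sup_\xi\min_i\Psi_i(w,\xi).$$

Let $W$ be a compact set of constraint data and $W_\delta$ its closed $\delta$-neighborhood. We write $\mathcal W(\delta,M)$ for the class of $C^1$ signals $w:[0,\infty)\to W_\delta$ such that $\|\dot w\|\le M$ and $\dot w$ is $M$-Lipschitz. The controller knows $h$ and the present values of $w$ and $\dot w$. It has no preview.

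**Assumption 3.** For some $\delta_0>0$, the sets $\Omega(w)$, $w\in W_{\delta_0}$, lie in a common ball. For $w\in W$, the set $\Omega(w)$ is connected or empty.

**Definition 1.** A nonempty index set $I$ is *positively dependent* at $(w,\xi)$ if zero lies in the convex hull of $\{\nabla\Psi_i(w,\xi)\}_{i\in I}$. A minimal such set is a *circuit*. The set $I$ is *active* if $\Psi_i(w,\xi)=0$ for all $i\in I$.

By minimality, the nonnegative linear relation of a circuit has strictly positive coefficients. It is also the only relation up to scaling, since a multiple of a second one could be subtracted until a coefficient vanished. Hence every proper subset of a circuit has linearly independent gradients.

**Assumption 4 (CPLD).** Let $w\in W$ and $\xi\in\Omega(w)$. If an active set is positively dependent at $(w,\xi)$, then its gradients are linearly dependent throughout a neighborhood of $(w,\xi)$.

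These assumptions allow feasible sets with empty interior.

**Example 1.** Let $h=A\xi$, where $A\xi\ge0$ only for $\xi=0$. The sets $\Omega(w)$ are polytopes with fixed normals, and Assumptions 3 and 4 hold for every compact $W$.

**Example 2.** The same is true for $h=AH(\theta,\xi)$, where $H$ is $C^2$ and each $H(\theta,\cdot)$ is a diffeomorphism of $\mathbb R^n$. This covers nonconvex decoupled funnels of the type in [1, Lemma 3(II)], together with any number of linear couplings between their outputs.

**Example 3.** Let each $h_i$ be concave in $\xi$, with feasible sets bounded as in Assumption 3. Then both assumptions hold if every active circuit has $n+1$ elements. This allows three moving discs to shrink their intersection to a point with no two of them tangent. It also includes the case of a positive margin, in which no active circuit exists.

**Objective:** Enforce (2) by a model-free law whose input has the best possible order as $\bar\alpha^*$ approaches zero. When $\bar\alpha^*$ may become negative, keep the violation comparable to the unavoidable one, again with an input of the best possible order.

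## III. Main Results

In this section the designer supplies a *margin function*. This is a 1-Lipschitz function $\vartheta:[0,\infty)\to(0,1]$ such that

$$\vartheta(t)^2\le\bar\alpha^*(w(t)),\qquad t\ge0. \tag{3}$$

We allow $\inf_t\vartheta(t)=0$. Corollary 1 covers margins that are unknown or exactly zero.

### A. Compatibility of the Braking Conditions

Let $a_i=\nabla\psi_i(t,x_1)$ and $\dot\psi_i=\partial_t\psi_i+a_i^\top x_2$. For a constant $K\ge1$, define

$$z_i=\big(2\vartheta-\dot\psi_i-K\sqrt{\psi_i}\big)^+,\quad i\in\mathcal I_1^m,\qquad z_0=(\|x_2\|-K)^+. \tag{4}$$

Set $z=(z_0,\dots,z_m)$ and $a_0=-x_2/\|x_2\|$, with $a_0=0$ when $x_2=0$. Thus $z_i$ measures by how much the $i$-th braking condition is violated, and $z_0$ measures the excess over a speed limit. Accelerating along $a_i$ reduces $z_i$. The danger is that these corrections cancel.

Example 1 shows why they do not. Let $\lambda_i>0$ be the coefficients of a circuit, normalized to sum to one. Then $F=\sum\lambda_i\psi_i$ depends on time only, with $F\ge\vartheta^2$ and $|\ddot F|\le M$. Since $F$ remains nonnegative in the future, Taylor's formula gives $\dot F\ge-\sqrt{2MF}$. If every $z_i$ in the circuit were positive, then

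$$\dot F<2\vartheta-K\sum\lambda_i\sqrt{\psi_i}\le\Big(2-K\sqrt{\min_i\lambda_i}\Big)\sqrt F .$$

This is impossible once $K\sqrt{\min_i\lambda_i}\ge2+\sqrt{2M}$. That threshold does not involve the margin.

The next lemma provides a substitute for $F$ in the nonlinear case.

**Lemma 1.** Let Assumptions 3 and 4 hold. Let $Q$ be an active circuit at $(\bar w,\bar\xi)$, where $\bar w\in W$ and $\bar\xi\in\Omega(\bar w)$. Fix $j\in Q$ and put $Q'=Q\setminus\{j\}$. There is a $C^2$ function $g(w,\eta)$, defined near $(\bar w,0)$ and satisfying $\partial g/\partial\eta_i<0$ for $i\in Q'$, such that:

(a) $\Psi_j(w,\xi)=g(w,\Psi_{Q'}(w,\xi))$ near $(\bar w,\bar\xi)$;

(b) $\Psi_j(w,\xi)\le g(w,0)$ for all $w$ near $\bar w$ and *all* $\xi\in\Omega(w)$.

*Proof:* See Appendix A.

**Lemma 2.** Under Assumptions 3 and 4, for each $M>0$ there are $\delta\in(0,\delta_0]$, $c>0$ and $K_0\ge1$ with the following property. For every $K\ge K_0$, every $w\in\mathcal W(\delta,M)$ and every margin function,

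$$\Big\|\sum_{i=0}^m z_ia_i\Big\|\ge c\,\|z\| \tag{5}$$

at all $(t,x_1,x_2)$ that satisfy (2) and $\|x_2\|\le2K$.

*Proof:* See Appendix B.

### B. Controller Design and Closed-Loop Analysis

Lemma 2 allows all braking conditions to be enforced through the single inequality $\|z\|<\vartheta$. The gains $k_i$ and widths $b_i$ below are positive constants.

**Step 1.** Compute $z$ from (4) and put

$$y=\frac{\|z\|}{\vartheta},\qquad p=\frac1\vartheta\sum_{i=0}^m z_ia_i .$$

**Step 2.** Define the first intermediate control

$$s_2=\frac{k_2\,p}{1-y^2}. \tag{6}$$

**Step $i$ ($3\le i\le r$).** Define

$$e_i=x_i-s_{i-1},\qquad \hat e_i=\frac{\vartheta^{\,i-3}}{b_i}e_i,\qquad s_i=-\frac{k_i\,\vartheta^{\,2-i}\,\hat e_i}{1-\|\hat e_i\|^2}. \tag{7}$$

**Step $r+1$.** Apply $u=s_r$.

At $t=0$ we require

$$\psi_i\ge\frac{\vartheta^2}{4K^2}\ \ (i\in\mathcal I_1^m),\qquad y\le\tfrac12,\qquad \|\hat e_i\|\le\tfrac12\ \ (i\in\mathcal I_3^r). \tag{8}$$

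For any initial state satisfying (2), this can be arranged independently of $\vartheta$. Take $K$ so large that the first inequality holds and $z(0)=0$ for all $\vartheta\le1$. Then take $b_i\ge2(\|x_i(0)\|+k_{i-1})$.

**Theorem 1.** Let Assumptions 1–4 hold, fix $M>0$, and take $\delta$ and $K\ge K_0$ as in Lemma 2. There is a constant $C$, depending only on $h,W,M$, the design constants, $\bar f$ and $\underline\lambda$, with the following property. For every $w\in\mathcal W(\delta,M)$, every margin function and every initial state satisfying (8), the closed-loop solution exists for all $t\ge0$ and satisfies

$$\psi_i(t,x_1(t))\ge\frac{\vartheta(t)^2}{4K^2}>0,\qquad \|\bar x_2(t)\|\le C,\qquad \|u(t)\|\le C\,\vartheta(t)^{\,2-r}. \tag{9}$$

In particular, for $r=2$ the state and the input are bounded independently of the margin.

*Proof:* See Appendix C.

**Corollary 1.** In the setting of Theorem 1, let $w\in\mathcal W(\delta/2,M)$, and replace (3) by the condition that $\Omega(w(t))\ne\emptyset$ for all $t$. For $0<\epsilon\le\min\{1,\delta/(2\sqrt m)\}$, apply the design, including (8), to the constraints $\psi_i+\epsilon>0$ with $\vartheta=\sqrt\epsilon$. Then $\psi_i>-\epsilon$ and $\|u\|\le C\epsilon^{-(r-2)/2}$ for all time, with $C$ independent of $\epsilon$.

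*Proof:* The relaxed data belong to $\mathcal W(\delta,M)$ and have margin at least $\epsilon$. ∎

The threshold $K_0$ depends on the constraints but not on the plant. For mechanical systems it need not be known.

**Corollary 2.** Let $r=2$. Theorem 1 remains valid, with $K=K(t)$ in (8) and (9), if the condition $K\ge K_0$ is replaced by the update law

$$\dot K=\frac{(y-K\|p\|)^+}{\vartheta\,(1-y^2)},\qquad K(0)\ge1. \tag{10}$$

Moreover, $K(t)\le\max\{K(0),K_0,1/c\}$.

*Proof:* See Appendix C.

**Remark 1.** In Examples 1 and 2 the initial position may be infeasible. Add $\varrho_0[(1-t/T)^+]^2$ to every $\psi_i$, with $\varrho_0$ large, and enlarge $W$ and $M$ accordingly. The original constraints are then enforced from the prescribed time $T$ onward, with the same order of input. This relaxation is the device used in [1, Section III-C].

**Remark 2.** For $r=2$, a nominal input with the same regularity and type of bound as $f_2$ can be added to (6), since it can be absorbed into $f_2$. The law then acts as a safety filter that leaves the nominal input unchanged whenever $z=0$.

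**Remark 3.** Unlike [1], we require $\dot x_1=x_2$ and a bound on $\ddot w$, and the control law uses $\dot w$. The bound (9) concerns the amplitude of the input. The feedback gain, and hence the sensitivity to measurement noise, still grows as $\vartheta\to0$.

### C. Necessity of Assumption 4

**Theorem 2.** Under Assumption 3, the following statements are equivalent.

(i) Assumption 4 holds.

(ii) For some $M,\delta>0$ and $K\ge2$, the conclusion of Theorem 1 holds for the double integrator $\ddot x_1=u$.

(iii) There are $M,\delta,\bar u>0$ with the following property. Let $w\in\mathcal W(\delta,M)$ satisfy $\dot w(0)=0$ and $\Omega(w(t))\neq\emptyset$ for all $t$. Then, from rest at any point of $\Omega(w(0))$, some curve with $\|\ddot\xi\|\le\bar u$ remains in $\Omega(w(t))$.

*Proof:* See Appendix D.

Statement (iii) involves no uncertainty and allows full knowledge of the future. Whenever this ideal problem can be solved with a uniform input bound, the closed-form law achieves a margin-independent bound for every second-order plant in the class.

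## IV. Constraints That May Become Infeasible

We now drop feasibility altogether. In this section the constraints are those of Example 1, with $a_i^\top$ the rows of $A$. The uncertainty is *matched*, meaning that $f_i=0$ and $G_i=I$ for $i<r$. This is automatic when $r=2$. The least possible violation is

$$v(\rho)=\min_\xi\max_i\,(\rho_i-a_i^\top\xi)^+ ,$$

which is a 1-Lipschitz function of $\rho$.

**Definition 2.** A trajectory is *$(\kappa,\epsilon)$-least violating after time $T$* if

$$\max_i\big(\rho_i(t)-a_i^\top x_1(t)\big)\le\kappa\,v(\rho(t))+\epsilon,\qquad t\ge T. \tag{11}$$

The case $\kappa=1$ corresponds to the additive gap of [1, Definition 2], stated for the exact minimum instead of its smooth approximation. For every $\kappa$, (11) enforces the constraints up to $\epsilon$ at each instant $t\ge T$ at which they are feasible, however brief the feasible interval.

### A. Straight Lines That Are Almost Least Violating

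The exact minimizer of the violation can have corners even when $\rho$ is affine in time. Allowing a constant factor removes all of them.

**Lemma 3.** There are constants $\kappa\ge1$ and $\Lambda$, and a Lipschitz map $S:\mathbb R^m\to\mathbb R^n$, all depending only on $A$, with the following property. For every affine function $\rho$ on a compact interval $J$, there is an affine function $\ell:J\to\mathbb R^n$ such that, on $J$,

$$\max_i(\rho_i-a_i^\top\ell)\le\kappa v(\rho),\qquad \|\dot\ell\|\le\Lambda\|\dot\rho\|,\qquad \|\ell-S(\rho)\|\le\Lambda\|\dot\rho\|\,|J|. \tag{12}$$

If $n=1$ and all $a_i=\pm1$, one can take $\kappa=2$.

*Proof:* See Appendix E.

The construction of $\ell$ is explicit. It uses Fourier–Motzkin elimination, so its computational cost can grow quickly with $n$.

### B. Controller Design

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and equal to $1$ on $[1,\infty)$. Given $\epsilon\in(0,1]$, put

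$$\tau^2=\frac{\epsilon}{1+2M(\kappa+1)+\max_i\|a_i\|},\qquad t_k=k\tau .$$

**Step 1.** At time $t_k$, form the prediction $\hat\rho_k(t)=\rho(t_k)+(t-t_k)\dot\rho(t_k)$ on $[t_k,t_{k+2}]$. Let $\ell_k$ be the line given by Lemma 3, and set $\ell_{-1}=\ell_0$.

**Step 2.** On $[t_k,t_{k+1}]$, let

$$\xi=\ell_{k-1}+\chi\big((t-t_k)/\tau\big)\,(\ell_k-\ell_{k-1}).$$

**Step 3.** Let $P$ be the polynomial of degree less than $r$ whose derivatives at zero match $x(0)$. Define the reference $x_d=P+\chi(t/T)(\xi-P)$.

**Step 4.** With $e=x_1-x_d$ and any $k_r>0$, apply

$$\zeta=\frac1{\tau^2}\Big(1+\tau\frac{d}{dt}\Big)^{r-1}e,\qquad u=-\frac{k_r\,\tau^{1-r}\,\zeta}{1-\|\zeta\|^2}. \tag{13}$$

The derivatives in (13) are available from the state and the reference.

**Theorem 3.** Let Assumptions 1 and 2 hold with matched uncertainty, and let $A$ be as in Example 1. For every $\rho\in\mathcal W(0,M)$, every initial state and every $T>0$, the solution under (13) is global and satisfies (11), with $\kappa$ from Lemma 3. Moreover,

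$$\|u(t)\|\le C\epsilon^{-(r-1)/2},\qquad t\ge0,$$

where $C$ is independent of $\epsilon$ and of the signal $\rho$.

*Proof:* See Appendix F.

## V. Worst-Case Examples

The orders obtained above are already forced by the simplest coupling, namely two funnels on one scalar output.

**Theorem 4.** Consider the known plant $x_1^{(r)}=u$ with $n=1$, $r\ge2$, $A=(1,-1,1,-1)^\top$ and $W=[-2,2]^4$. There is an $M$ such that the following statements hold for every initial state, every $T\ge0$ and all sufficiently small $\epsilon>0$. The constants $c>0$ are independent of $\epsilon$.

(a) For some always feasible $\rho\in\mathcal W(0,M)$, every trajectory with violation at most $\epsilon$ after time $T$ has $\|u\|_\infty\ge c\,\epsilon^{-(r-2)/2}$.

(b) Let $\kappa$ be arbitrary. Any deterministic causal controller that achieves (11) for all $\rho\in\mathcal W(0,M)$ has $\|u\|_\infty\ge c\,\epsilon^{-(r-1)/2}$ for one of them.

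(c) Let $1\le\kappa<2$. For some $\rho\in\mathcal W(0,M)$, every trajectory satisfying (11) has $\|u\|_\infty\ge c\,\epsilon^{-(r-1)}$.

Theorem 3 applies to this $A$ with $\kappa=2$. Hence the factor two is exactly where the required order drops.

The three subsections below prove Theorem 4. In each, $t_0\ge T+1$ is a multiple of $2\pi$, and the bounds have first and second derivatives bounded by an absolute constant.

### A. Feasible Constraints

For $0<d\le\pi/4$, consider

$$|x_1-\sin^2d|\le\sin^2(t-d),\qquad |x_1+\sin^2d|\le\sin^2(t+d).$$

The two radii sum to $1-\cos2t\cos2d\ge2\sin^2d$, so the funnels always intersect.

We claim that, for some $\eta>0$ and all $d\le\eta$, a violation of at most $\eta d^2$ on $[t_0-1,t_0+1]$ forces $\|u\|_\infty\ge\eta d^{2-r}$. Taking $d=\sqrt{\epsilon/\eta}$ then proves (a).

If the claim fails, choose a counterexample $(d_k,x_1^k)$ for each $\eta=1/k$, and let $X_k(s)=x_1^k(t_0+d_ks)/d_k^2$. For $|s|\le k$,

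$$|X_k^{(r)}(s)|\le\frac1k,\qquad \Big|X_k(s)\mp\frac{\sin^2d_k}{d_k^2}\Big|\le(s\mp1)^2+\frac1k .$$

The difference between $X_k$ and its Taylor polynomial of degree $r-1$ at zero tends to zero locally uniformly. These polynomials are therefore bounded on $[-1,1]$. Along a subsequence they converge to a polynomial $X$ with $|X(s)\mp1|\le(s\mp1)^2$ on $\mathbb R$.

It follows that $X$ has degree at most two, $X'(1)=X'(-1)=0$ and $X(\pm1)=\pm1$. The first two facts make $X$ constant, which contradicts the third. ∎

### B. Intermittently Feasible Constraints

Let $d=\sqrt{8\epsilon}\le\frac12$ and $\beta(t)=d^2\chi\big(2(t-t_0+d)/d\big)$. Compare the two scenarios

$$\text{(I)}\ \ |x_1|\le0,\ \ |x_1-\sin t|\le\beta(t);\qquad\quad \text{(II)}\ \ |x_1|\le\beta(t),\ \ |x_1-\sin t|\le0 .$$

They coincide up to time $t_0-d$, so a causal controller produces the same state at that time in both. At $t_\pm=t_0\pm d^2$ both scenarios are feasible. The only feasible point is $0$ in (I) and $\pm\sin(d^2)$ in (II).

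Let $D=x_1^{\rm II}-x_1^{\rm I}$. By (11),

$$D(t_+)-D(t_-)\ge2\sin(d^2)-4\epsilon\ge d^2 ,$$

so $\dot D\ge\frac12$ somewhere in $[t_-,t_+]$. If both inputs are bounded by $\bar u$, integration from $t_0-d$ gives $|\dot D|\le2\bar u(2d)^{r-1}$ on that interval. Thus $\bar u\ge\frac14(2d)^{1-r}$, which proves (b). ∎

### C. Factors Below Two

Consider $0\le x_1\le0$ and $\sin t\le x_1\le2$, for which $v=\frac12(\sin t)^+$. Put $\gamma=1-\kappa/2>0$. By (11), we have $|x_1|\le\epsilon$ on $[t_0-1,t_0]$, and $x_1(t_0+d)\ge\gamma d/2-\epsilon$ for $0<d\le1$.

For $rd\le1$, the $r$-th finite difference at the points $t_0+d,t_0,\dots,t_0-(r-1)d$ gives

$$d^{\,r}\|u\|_\infty\ge\gamma d/2-2^r\epsilon .$$

Taking $d=2^{r+2}\epsilon/\gamma$ proves (c). ∎

## VI. Conclusions

For uncertain mechanical systems with bounded connected feasible sets and constraint data of bounded acceleration, CPLD characterizes when coupled constraints can be robustly enforced with an input bound independent of the margin. A static closed-form law attains such a bound. Each further integrator costs a factor $\epsilon^{-1/2}$ in the worst case. For polytopes with fixed normals and matched uncertainty, possible infeasibility costs one more such factor, provided a constant multiple of the least violation is accepted. Extending this last result to nonlinear constraints remains open, as does the optimal order when CPLD fails.

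## Appendix A: Proof of Lemma 1

Let $Z$ be the set of $\xi\in\Omega(\bar w)$ such that $Q$ is an active circuit at $(\bar w,\xi)$. It contains $\bar\xi$.

*Step 1: local representation.* Fix $\xi\in Z$. The gradients indexed by $Q'$ are independent. We can therefore complete $(w,\eta)=(w,\Psi_{Q'})$, using linear functions of the position, to a $C^2$ coordinate system that maps a neighborhood $N_\xi$ of $(\bar w,\xi)$ onto an open box.

By Assumption 4, $\nabla\Psi_j$ lies in the span of those gradients throughout $N_\xi$, provided the box is small. Hence $\Psi_j$ does not depend on the added coordinates, and $\Psi_j=g^\xi(w,\Psi_{Q'})$ for a $C^2$ function $g^\xi$. Differentiation gives

$$\nabla\Psi_j=\sum_{i\in Q'}\frac{\partial g^\xi}{\partial\eta_i}\nabla\Psi_i .$$

Since $Q$ is a circuit, these coefficients are negative at $(\bar w,0)$. After shrinking the box, they are negative everywhere on it. This proves (a), and it shows that $Q$ is a circuit throughout $N_\xi$. Moreover, on $N_\xi$,

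$$\Psi_{Q'}\ge0\ \Longrightarrow\ \Psi_j\le g^\xi(w,0),\quad\text{with equality only if }\Psi_{Q'}=0. \tag{14}$$

*Step 2: $Z=\Omega(\bar w)$.* Since $g^\xi(\bar w,0)=0$, (14) forces $\Psi_Q=0$ at every point of $\Omega(\bar w)$ near $\xi$. Thus $Z$ is open in $\Omega(\bar w)$.

Now let $\xi^k\in Z$ converge to $\xi$. Then $Q$ is active and positively dependent at $(\bar w,\xi)$, so it contains a circuit $Q_1$ there. By Assumption 4, the gradients of $Q_1$ are dependent at $(\bar w,\xi^k)$ for large $k$. Proper subsets of $Q$ are independent at those points, so $Q_1=Q$. Thus $Z$ is also closed, and connectedness gives $Z=\Omega(\bar w)$.

*Step 3: the germ of $g^\xi(\cdot,0)$ at $\bar w$ does not depend on $\xi$.* Let $\xi'\in Z$ satisfy $(\bar w,\xi')\in N_\xi$. The implicit function theorem gives a continuous map $\varphi$ with $\varphi(\bar w)=\xi'$ and $\Psi_{Q'}(w,\varphi(w))=0$. For $w$ near $\bar w$,

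$$g^\xi(w,0)=\Psi_j(w,\varphi(w))=g^{\xi'}(w,0).$$

The germ is locally constant on the connected set $Z$, and hence constant.

*Step 4: proof of (b).* Put $g=g^{\bar\xi}$. Suppose that $w^k\to\bar w$, $\xi^k\in\Omega(w^k)$ and $\Psi_j(w^k,\xi^k)>g(w^k,0)$. By Assumption 3, a subsequence of $\xi^k$ converges to some $\xi\in\Omega(\bar w)=Z$. For large $k$, (14) and Step 3 give $\Psi_j(w^k,\xi^k)\le g^\xi(w^k,0)=g(w^k,0)$, a contradiction. ∎

## Appendix B: Proof of Lemma 2

Suppose the lemma is false. Then there is a sequence of counterexamples with $K\to\infty$, $\delta\to0$, $z\ne0$ and

$$\sum_{i=0}^m\lambda_ia_i\to0,\qquad \lambda_i:=\frac{z_i}{z_0+\dots+z_m}.$$

We suppress the sequence index, and the constants $C$ below do not depend on it. Along a subsequence, $w(t)\to\bar w\in W$, $x_1\to\bar\xi\in\Omega(\bar w)$ and $\lambda\to\bar\lambda$.

*Step 1: locating a circuit.* If $i\ge1$ and $z_i>0$, then (4) gives $a_i^\top x_2\le C-K\sqrt{\psi_i}$. If $z_0>0$, then $a_0^\top x_2\le-K$. Multiply these inequalities by $\lambda_i/K$ and sum. Since $\|x_2\|\le2K$,

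$$\lambda_0+\sum_{i=1}^m\lambda_i\sqrt{\psi_i}\le\frac CK+2\Big\|\sum_{i=0}^m\lambda_ia_i\Big\|\to0 .$$

Hence $\bar\lambda_0=0$, and the support of $\bar\lambda$ is active and positively dependent at $(\bar w,\bar\xi)$. Let $Q$ be a circuit contained in it. Far enough along the sequence, $z_i>0$ for all $i\in Q$, and

$$0<\sigma:=\max_{i\in Q}\psi_i\to0 .$$

*Step 2: using feasibility.* Take $j$ and $g$ from Lemma 1. For $s\in[t,t+\sqrt\sigma]$, put $F(s)=g(w(s),0)$. On this interval $w(s)\to\bar w$ uniformly, so $F$ is defined and $\dot F$ is $C$-Lipschitz. Lemma 1(b) and (3) give $F(s)\ge\vartheta(s)^2$. Lemma 1(a) gives $F(t)\le\psi_j+C\sigma$. Therefore

$$\vartheta(t)^2\le F(t)\le C\sigma . \tag{15}$$

Taylor's formula gives $0\le F(t+\sqrt\sigma)\le F(t)+\sqrt\sigma\,\dot F(t)+C\sigma$, and so

$$\dot F(t)\ge-C\sqrt\sigma . \tag{16}$$

*Step 3: the contradiction.* Put $\mu_j=1$ and $\mu_i=-\partial_{\eta_i}g(w,\psi_{Q'})$ for $i\in Q'$. These numbers lie in $[\gamma,1/\gamma]$ for a fixed $\gamma>0$. Differentiate Lemma 1(a) in the direction $(\dot w,x_2)$ and use (16):

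$$\sum_{i\in Q}\mu_i\dot\psi_i=\partial_wg(w,\psi_{Q'})\,\dot w\ge\dot F(t)-C\sigma\ge-C\sqrt\sigma .$$

On the other hand, $z_i>0$ for every $i\in Q$, so (4) and (15) give

$$\sum_{i\in Q}\mu_i\dot\psi_i<\sum_{i\in Q}\mu_i\big(2\vartheta-K\sqrt{\psi_i}\big)\le(C-\gamma K)\sqrt\sigma .$$

The two inequalities are incompatible for large $K$. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 2

All constants, including those implicit in $O(1)$, depend only on the quantities listed in Theorem 1. Set $e_{r+1}=0$.

***Phase I.*** The closed loop is defined on the relatively open set $\mathcal D$ of pairs $(t,x)$ at which all $\psi_i>0$, $y<1$ and all $\|\hat e_i\|<1$. The product $z_0a_0$ is Lipschitz in $x_2$, so the right-hand side is locally Lipschitz in $x$ on $\mathcal D$. There is a unique maximal solution on an interval $[0,t_{\max})$. If $t_{\max}<\infty$, its graph leaves every compact subset of $\mathcal D$ [21, Section I.5].

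***Phase II.*** We derive uniform bounds on $[0,t_{\max})$.

*Step 1.* Assumption 3 bounds $x_1$. Since $y<1$, every $z_i<\vartheta$. Thus $\|x_2\|<K+1\le2K$, and

$$\dot\psi_i>\vartheta-K\sqrt{\psi_i},\qquad i\in\mathcal I_1^m. \tag{17}$$

Wherever $\psi_i\le\vartheta^2/(4K^2)$, (17) gives $\dot\psi_i>\vartheta/2\ge\frac d{dt}\big(\vartheta^2/(4K^2)\big)$. Together with (8), this proves the first inequality in (9).

Where $z_i>0$, it now follows from (4) and (17) that

$$|\dot\psi_i|\le2\vartheta+K\sqrt{\psi_i}\le5K\sqrt{\psi_i},\qquad\text{so}\qquad \Big|\frac d{dt}K\sqrt{\psi_i}\Big|\le\frac52K^2 .$$

Also $\ddot\psi_i=a_i^\top\dot x_2+O(1)$, because $x_1,x_2,w,\dot w$ and $\ddot w$ are bounded. Consequently, for $i\in\mathcal I_0^m$,

$$\dot z_i=-a_i^\top\dot x_2+O(1)\ \text{ on }\{z_i>0\},\qquad \dot z_i=0\ \text{ a.e. on }\{z_i=0\}. \tag{18}$$

*Step 2.* We have $\|p\|\le C$ and $\dot x_2=f_2+G_2(s_2+e_3)$, where $f_2$, $G_2$ and $e_3$ are bounded. By (18) and Assumption 2,

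$$\vartheta\frac d{dt}\frac{y^2}2=\frac{z^\top\dot z}{\vartheta}-\dot\vartheta y^2=-p^\top\dot x_2+O(1)\le C-\frac{k_2\underline\lambda\|p\|^2}{1-y^2}. \tag{19}$$

Lemma 2 gives $\|p\|\ge cy$. Hence the right-hand side is negative once $y$ exceeds a constant $\bar y\in[\frac12,1)$ that is independent of $\vartheta$. By (8), $y\le\bar y$ throughout. Thus $s_2$ and $\dot x_2$ are bounded.

By (18), $\dot z$ is then bounded. So are $\dot a_i$ for $i\ge1$, and $\dot a_0$ on the set $\{z_0>0\}$, where $\|x_2\|>1$. Differentiating (6) gives $\|\dot s_2\|\le C/\vartheta$.

*Step $i$ ($3\le i\le r$).* Suppose that

$$\|s_j\|\le C\vartheta^{2-j},\qquad \|\dot s_j\|\le C\vartheta^{1-j} \tag{20}$$

for $2\le j<i$. On $\mathcal D$ we then have $\|\bar x_i\|\le C\vartheta^{3-i}$ and $\|e_{i+1}\|\le C\vartheta^{2-i}$. Assumption 1 gives $\|f_i\|\le C\vartheta^{3-i}$ and $\|G_i\|\le C$. Therefore

$$\begin{aligned}
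b_i\vartheta\,\dot{\hat e}_i&=\vartheta^{i-2}\big(f_i+G_i(s_i+e_{i+1})-\dot s_{i-1}\big)+(i-3)b_i\dot\vartheta\,\hat e_i\\
&=-\frac{k_iG_i\hat e_i}{1-\|\hat e_i\|^2}+O(1).
\end{aligned}$$

Taking the inner product with $\hat e_i$ and arguing as in Step 2 bounds $\|\hat e_i\|$ by a constant below one. The same identity then gives $\|\dot{\hat e}_i\|\le C/\vartheta$, and (7) yields (20) for $j=i$.

***Phase III.*** If $t_{\max}$ were finite, $\vartheta$ would have a positive minimum on $[0,t_{\max}]$. Phase II would then confine the graph of the solution to a compact subset of $\mathcal D$. Hence $t_{\max}=\infty$, and (20) with $j=r$ completes (9). ∎

*Proof of Corollary 2.* Treat $K$ as an additional state. It is nondecreasing. By Lemma 2, $\dot K=0$ whenever $K\ge\max\{K_0,1/c\}$, which gives the stated bound on $K$.

Step 1 remains valid, because increasing $K$ lowers $\vartheta^2/(4K^2)$. On $\{z_i>0\}$, the derivative in (18) gains the term $-\dot K\sqrt{\psi_i}$ if $i\ge1$, and $-\dot K$ if $i=0$. Each of these is at most $-\dot K\vartheta/(2K)$. So (19) becomes

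$$\vartheta\frac d{dt}\frac{y^2}2\le C-\frac{k_2\underline\lambda\|p\|^2+y\,(y-K\|p\|)^+/(2K)}{1-y^2}.$$

By distinguishing whether $K\|p\|\ge y/2$, we see that the numerator is at least $y^2\min\{k_2\underline\lambda/(4K^2),\,1/(4K)\}$. Since $K$ is bounded, $y$ stays uniformly below one. This bounds $u=s_2$, and Phase III applies as before. ∎

## Appendix D: Proof of Theorem 2

Theorem 1 shows that (i) implies (ii).

*(ii) implies (iii).* Take $w\in\mathcal W(\delta/2,M)$ and an initial point as in (iii). Relax the constraints by a small $\epsilon$ and put $\vartheta=\sqrt\epsilon$. Initially, the relaxed constraint values are at least $\vartheta^2$ and their rates vanish. Since $K\ge2$, we have $z(0)=0$, and (8) holds.

Thus (ii) gives curves with violation below $\epsilon$ and a common acceleration bound. By the Arzelà–Ascoli theorem, a subsequence converges in $C^1$ on compact intervals as $\epsilon\to0$. The limit is the required curve.

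*(iii) implies (i).* Suppose that Assumption 4 fails at $\bar w=(\bar\theta,\bar\rho)\in W$ and $\bar\xi\in\Omega(\bar w)$. Then there are an active set $I$ and convex weights $\lambda_i$ with $\sum_{i\in I}\lambda_i\nabla h_i(\bar\theta,\bar\xi)=0$. There are also points $(\theta^k,\xi^k)\to(\bar\theta,\bar\xi)$ at which the gradients indexed by $I$ are independent. Define

$$\rho_i^k=\begin{cases}h_i(\theta^k,\xi^k),&i\in I,\\ \min\{\bar\rho_i,\,h_i(\theta^k,\xi^k)\}-1/k,&i\notin I.\end{cases}$$

Then $\rho^k\to\bar\rho$ and $\xi^k\in\Omega(\theta^k,\rho^k)$. The map $h_I(\theta^k,\cdot)$ is a submersion at $\xi^k$, and the other constraints are strict there. Hence, for some $\beta_k>0$, the set $\Omega(\theta^k,\rho^k+\beta\mathbf 1_I)$ is nonempty for all $\beta\in[0,2\beta_k]$. We may assume that $\beta_k\to0$.

Choose $\omega_k$ so that $\beta_k\omega_k^2=M/\sqrt m$, and put

$$w^k(t)=\big(\theta^k,\ \rho^k+\beta_k(1-\cos\omega_kt)\mathbf 1_I\big).$$

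For large $k$, this signal satisfies the hypotheses of (iii). Let $\xi(t)$ be the resulting curve that starts at rest at $\xi^k$, so that $\|\xi(t)-\xi^k\|\le\bar ut^2/2$. Put $q_k=\sum_{i\in I}\lambda_i\nabla h_i(\theta^k,\xi^k)$. Feasibility and Taylor's formula give

$$\beta_k(1-\cos\omega_kt)\le\sum_{i\in I}\lambda_i\big[h_i(\theta^k,\xi(t))-h_i(\theta^k,\xi^k)\big]\le\tfrac12\|q_k\|\bar ut^2+Ct^4 .$$

Divide by $t^2/2$ and let $t\to0$ with $k$ fixed. This gives $M/\sqrt m\le\bar u\|q_k\|$, which contradicts $q_k\to0$. ∎

## Appendix E: Proof of Lemma 3

*Step 1: a scalar statement.* Let $L$ be convex and $U$ concave on $\mathbb R$, both $\Lambda_0$-Lipschitz. We construct an affine function $\ell$, with slope at most $\Lambda_0$ in modulus, that equals $(L+U)/2$ somewhere in $J$ and satisfies

$$\min\{L,U\}\le\ell\le\max\{L,U\}\quad\text{on }J. \tag{21}$$

Suppose first that $L\ge U$ on $J$, and let $t_1$ minimize $L-U$ over $J$. There are a subgradient $\gamma_L$ of $L$ and a supergradient $\gamma_U$ of $U$ at $t_1$ such that $(\gamma_L-\gamma_U)(t-t_1)\ge0$ on $J$. Let $\ell$ have slope $\gamma_L$ and the value $(L+U)/2$ at $t_1$. Then, on $J$,

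$$U(t)\le U(t_1)+\gamma_U(t-t_1)\le\ell(t)\le L(t_1)+\gamma_L(t-t_1)\le L(t).$$

Otherwise, $\{t\in J:L\le U\}$ is an interval $[t_1,t_2]$, with $t_1<t_2$ unless $J$ is a single point, which is a trivial case. Let $\ell$ interpolate $(L+U)/2$ at $t_1$ and $t_2$. Convexity and concavity give $L\le\ell\le U$ on $[t_1,t_2]$.

If $J$ extends beyond $t_2$, then $L=U=\ell$ at $t_2$. The convex function $L-\ell$ is nonpositive at $t_1$ and zero at $t_2$, so it is nonnegative beyond $t_2$. Likewise $U\le\ell$ there. The same argument applies to the left of $t_1$. This proves (21).

*Step 2: induction on $n$.* For $n=0$, the lemma holds with $\kappa=1$. For $n\ge1$, write $\xi=(\xi',\xi_n)$ and $a_i=(a_i',a_{in})$. Both signs occur among the $a_{in}$, since $A\xi\ge0$ only for $\xi=0$. Define

$$L(\rho,\xi')=\max_{a_{in}>0}\frac{\rho_i-a_i'^\top\xi'}{a_{in}},\qquad U(\rho,\xi')=\min_{a_{in}<0}\frac{\rho_i-a_i'^\top\xi'}{a_{in}} .$$

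Form a reduced system $A'\xi'\ge\Pi\rho$ as follows. Keep the rows with $a_{in}=0$. For each pair of rows with opposite signs of $a_{in}$, add the convex combination that eliminates $\xi_n$.

The reduced system describes the projection of the original polytope, so $A'\xi'\ge0$ only for $\xi'=0$. Its rows are convex combinations of the original rows, so its least violation is at most $v(\rho)$.

Let $\ell',S',\kappa'$ be given by the induction hypothesis. Along $(\rho(t),\ell'(t))$, the function $L$ is convex and $U$ is concave in $t$, and both are $C\|\dot\rho\|$-Lipschitz. At each time, $L-U$ is the residual of one combined row multiplied by $1/|a_{in}|+1/|a_{jn}|$. Hence $L-U\le C\kappa'v(\rho)$.

Let $\ell_n$ be the line from Step 1, and put $\ell=(\ell',\ell_n)$. By (21), a row with $a_{in}\ne0$ is violated by at most $|a_{in}|(L-U)^+$. The remaining rows are violated by at most $\kappa'v(\rho)$. This proves the first bound in (12), with $\kappa=2$ when $n=1$ and all $a_i=\pm1$. The slope bound follows from Step 1.

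Finally, define

$$S(\rho)=\Big(S'(\Pi\rho),\ \tfrac12(L+U)\big(\rho,S'(\Pi\rho)\big)\Big),$$

which is Lipschitz. The functions $\ell_n$ and $\frac12(L+U)(\rho,\ell')$ agree at one point of $J$, so they differ by at most $C\|\dot\rho\||J|$ on $J$. Combining this with the induction bound on $\ell'-S'(\Pi\rho)$ gives the last bound in (12). ∎

## Appendix F: Proof of Theorem 3

*Step 1: violation of the reference.* On $[t_k,t_{k+2}]$ we have $\|\rho-\hat\rho_k\|\le2M\tau^2$. By (12) and the Lipschitz property of $v$,

$$\max_i(\rho_i-a_i^\top\ell_k)\le\kappa v(\rho)+2M(\kappa+1)\tau^2 . \tag{22}$$

At each time, $\xi$ is a convex combination of two lines that satisfy (22). Hence $\xi$ satisfies it too.

*Step 2: derivatives of the reference.* By (12) and the Lipschitz property of $S$, on $[t_k,t_{k+1}]$,

$$\|\ell_k\|+\|\dot\ell_k\|\le C,\qquad \|\ell_k-\ell_{k-1}\|\le C\tau .$$

The reference is smooth, because all derivatives of $\chi$ vanish at $0$ and $1$. Leibniz's rule gives $\|x_d\|\le C$ and $\|x_d^{(j)}\|\le C\tau^{1-j}$ for $j\in\mathcal I_1^r$. Moreover, $e^{(j)}(0)=0$ for $j<r$, and $x_d=\xi$ for $t\ge T$.

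*Step 3: tracking.* Consider the maximal solution in the region $\|\zeta\|<1$. The error $e$ is obtained by passing $\tau^2\zeta$ through $r-1$ lags $(1+\tau\frac d{dt})^{-1}$ with zero initial state. In the supremum norm, each lag has gain at most one, and $\tau\frac d{dt}(1+\tau\frac d{dt})^{-1}$ has gain at most two. Thus

$$\|e^{(j)}\|\le2^j\tau^{2-j},\qquad 0\le j<r. \tag{23}$$

It follows that $\bar x_2$ is bounded and $\|x\|\le C\tau^{2-r}$. By Assumption 1, $\|G_r\|\le C$ and $\|f_r\|\le C\tau^{2-r}$. Differentiating $\zeta$ gives

$$\tau^2\dot\zeta=\tau^{r-1}\big(f_r+G_ru-x_d^{(r)}\big)+O(\tau)=-\frac{k_rG_r\zeta}{1-\|\zeta\|^2}+O(1).$$

Since $\zeta(0)=0$, Assumption 2 bounds $\|\zeta\|$ by a constant below one that is independent of $\tau$ and $\rho$. Hence the solution is global, and $\|u\|\le C\tau^{1-r}\le C\epsilon^{-(r-1)/2}$.

For $t\ge T$, (22) and (23) bound the violation by $\kappa v(\rho)+\big(2M(\kappa+1)+\max_i\|a_i\|\big)\tau^2$. By the choice of $\tau$, this is at most $\kappa v(\rho)+\epsilon$. ∎
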